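\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof for Distributed MIS and Small-Threshold Generalized MIS in Linear Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A hypergraph is \emph{linear} if no two hyperedges share more than one node. Kuhn and Zheng proved that a \emph{maximal independent set (MIS)} of a linear hypergraph can be computed in poly-logarithmic time in the CONGEST model, with high probability. Their proof combines a network decomposition, the extraction of a nearly regular subhypergraph, and a second moment calculation.

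We give a short, self-contained proof that needs none of these. Each node raises its marking probability in small steps and stops when the risk of a conflict becomes noticeable. Conflicts are then resolved in favor of the nodes marked first. The analysis consists of two lemmas that use only independence and the union bound. It shows that $O(\log^4 n)$ time suffices, with high probability, for $n$-node linear hypergraphs of any dimension.

The same two lemmas apply to the \emph{generalized MIS (GMIS)} problem, in which each hyperedge $e$ may contain at most $t_e$ selected nodes. If the hypergraph is linear and all thresholds $t_e$ are smaller than a known integer $k$, we compute a GMIS in $O(k^2\log^2 n)$ time, with high probability. This includes the second CONGEST result of Kuhn and Zheng, which requires constant dimension.
\end{abstract}

\section{Introduction}

In a \emph{hypergraph} $\mathcal{H}=(\mathcal{V},\mathcal{E})$, every \emph{hyperedge} $e\in\mathcal{E}$ is a set of at least two nodes, and the size of a largest hyperedge is the \emph{dimension}. A set of nodes is \emph{independent} if it contains no hyperedge. It is a \emph{maximal independent set (MIS)} if, in addition, no proper superset is independent.

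For graphs, an MIS can be found in $O(\log n)$ time by a randomized distributed algorithm that sends small messages and has a short analysis~\cite{abi,luby}. For hypergraphs, small messages are a serious restriction. Kuhn and Zheng~\cite{kz} showed that poly-logarithmic time is still possible in the CONGEST model if the hypergraph is \emph{linear}, that is, if distinct hyperedges have at most one common node. In this paper we give a simpler proof of their theorem.

\bigskip\noindent\textbf{MIS in Linear Hypergraphs.}
We show that an MIS of an $n$-node linear hypergraph of any dimension can be computed in $O(\log^4 n)$ time in the CONGEST model, with high probability (Theorem~\ref{thm-mis}).

The algorithm in~\cite{kz} follows a parallel algorithm of \L{}uczak and Szyma\'nska~\cite{ls} and marks nodes with one common probability. Most of the work in its proof comes from this choice. A common probability is useful only if no degree is far above the average, so a large ``equitable'' subhypergraph must be extracted first. The probability depends on global counts, which are collected by means of a network decomposition, leader election and aggregation. Progress is then established in three cases, according to the size of the probability, and the main case is a long variance estimate. The algorithm runs $\Theta(\log^{18}n)$ iterations for each color of the decomposition.

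We let every node find its own probability. Imagine that marked nodes arrive over time, and call the expected number of hyperedges that would already have no room for a node $v$ the \emph{load} of $v$. When its load reaches a small value $\varepsilon$, the node stops raising its marking probability: it will arrive by this \emph{deadline} or not at all. Its load may grow afterwards, but this is harmless, because hyperedges prefer early arrivals. The load at the deadline is therefore useful in two ways. It is $O(\varepsilon)$, so a marked node is rarely rejected. It is also at least $\varepsilon$, unless the node has reached marking probability $1/2$, so some hyperedge of $v$ fills up with probability $\Omega(\varepsilon)$. It follows that \emph{every} node decides with probability $\Omega(\varepsilon)$ in every iteration, where $\varepsilon=\Theta(1/\log n)$. No global counts and no concentration inequalities are needed.

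\bigskip\noindent\textbf{GMIS in Linear Hypergraphs.}
Kuhn and Zheng also introduced the \emph{generalized MIS (GMIS)} problem, where each hyperedge $e$ has a threshold $t_e$ on the number of its selected nodes. With a second algorithm and a second analysis, they solved it in poly-logarithmic time for linear hypergraphs of constant dimension. Our argument treats both problems at once. For linear hypergraphs whose thresholds are all smaller than a known integer $k$, it gives a GMIS in $O(k^2\log^2 n)$ time with high probability, whatever the dimension (Theorem~\ref{thm-gmis}). This is $O(\log^2 n)$ for constant dimension, and it remains poly-logarithmic for poly-logarithmic dimension.

\section{Related Work}

In the PRAM model, Beame and Luby~\cite{bl} and Kelsen~\cite{kelsen} obtained poly-logarithmic time MIS algorithms for hypergraphs of constant dimension, and Harris~\cite{harris} improved the bound and simplified the analysis. Kutten et al.~\cite{knpr} gave a CONGEST algorithm for constant dimension and an $O(\log^2 n)$ time LOCAL algorithm for all hypergraphs. In these PRAM and CONGEST bounds, the exponent of $\log n$ grows with the dimension. Balliu et al.~\cite{bbko} studied deterministic LOCAL algorithms in terms of degree and dimension. For linear hypergraphs of unbounded dimension, the closest work is~\cite{ls} and its distributed version~\cite{kz}. We know of no other proof of the CONGEST theorem.

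The ingredients of our algorithm have earlier sources. From~\cite{ls,kz} we keep the idea of making progress through almost completely marked hyperedges that no intersecting hyperedge disturbs, and the observation that hyperedges of more than logarithmic size hardly matter. Resolving conflicts by a random order is the rule of the permutation algorithm of Beame and Luby~\cite{bl}; see also Shachnai and Srinivasan~\cite{ss}. Its version with thresholds is, after exchanging nodes and hyperedges, the voting rule used by Bakhshan et al.~\cite{bgrs} for maximal $b$-matching. Raising values geometrically and freezing them is a standard way to compute fractional matchings. It is described by Fischer, Ghaffari and Kuhn~\cite{fgk}, whose \emph{greedy packings} in graphs also constrain a node's neighborhood only at the time when the node's value is raised. Finally, locally adjusted marking probabilities with a node-by-node analysis appear in the graph algorithms of Scott, Jeavons and Xu~\cite{sjx} and of Ghaffari~\cite{ghaffari}. Our contribution is to use one deterministic freezing process to fix both the marking probabilities and the distribution of the arrival order. The proof does not rely on any result from these papers.

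\section{Model and Problem}

Let $\mathcal{H}=(\mathcal{V},\mathcal{E})$ be a linear hypergraph with $n\geq 2$ nodes that have distinct $O(\log n)$-bit identities. Every hyperedge $e$ carries an integer threshold $t_e$ with $1\leq t_e\leq|e|-1$. A set $\I\subseteq\mathcal{V}$ is a \emph{generalized independent set} if $|e\cap\I|\leq t_e$ for all $e$, and a \emph{GMIS} is such a set that is maximal under inclusion. An MIS is a GMIS for the thresholds $t_e=|e|-1$.

As in~\cite{knpr,kz}, we use the \emph{server-client} CONGEST model. Every node and every hyperedge is a processor, and $v$ is linked to $e$ exactly when $v\in e$. Communication is synchronous, and in one time slot each link carries $O(\log n)$ bits in each direction. Hyperedges know their thresholds, and all processors know $n$. (A polynomial upper bound can replace $n$ throughout.) \emph{With high probability (w.h.p.)} means with probability at least $1-n^{-c}$, for an arbitrary constant $c\geq1$ fixed in advance.

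\section{Computing an MIS or a Small-Threshold GMIS in Linear Hypergraphs}

\subsection{The Algorithm}

The algorithm has an integer parameter $k\geq 2$, known to all processors, such that every hyperedge $e$ satisfies
\begin{equation}\label{eq-k}
t_e<k,\qquad\text{or both}\quad t_e\geq|e|-1\quad\text{and}\quad 2^k>12kn.
\end{equation}
For MIS, the second alternative holds with $k=O(\log n)$. For GMIS, we will use the first. Define
\[
\varepsilon=\frac{1}{12k},\qquad \delta=\frac{\varepsilon}{n},\qquad p_i=\min\Bigl\{\delta\Bigl(1+\frac1k\Bigr)^i,\ \frac12\Bigr\}\quad(i=0,1,2,\dots),
\]
and let $T$ be the first index with $p_T=1/2$. Recall that $2\leq(1+1/k)^k\leq3$. In particular, $T=O(k\log(kn))$.

Initially $\I$ is empty and all nodes are undecided. The algorithm repeats the iteration in Figure~\ref{fig-alg}. A node \emph{decides} by joining $\I$ or by being excluded, and it then leaves all its hyperedges. From now on, ``node'' means undecided node unless stated otherwise, each hyperedge $e$ consists of its undecided nodes, and $t_e$ is its remaining threshold. Hyperedges are never merged.

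Part I assigns a \emph{deadline} $s_v\in\{0,\dots,T\}$ to each node $v$. In step $i$ of this part, a hyperedge $e$ uses the current values $s_u$ of its nodes to compute, for each $v\in e$, the \emph{weight}
\[
w_i(e,v)=\PP\bigl(\text{at least $t_e$ nodes of $e\setminus\{v\}$ are picked}\bigr),
\]
where each $u$ is picked independently with probability $p_{s_u}$. This is a local calculation, and no sampling takes place. For MIS, the weight is just $\prod_{u\in e\setminus\{v\}}p_{s_u}$, or zero if $e$ has lost an excluded node. To keep messages short, $e$ reports only the integer $\lfloor w_i(e,v)/\delta\rfloor\leq12kn$.

\begin{figure}[t]
\hrule
\vspace{1ex}\textbf{One iteration, executed by all nodes and hyperedges in parallel:}\vspace{1ex}
\hrule
\begin{small}
\begin{algorithmic}[1]
\Statex $\blacktriangleright$ \textsc{Part I}: Compute deadlines (at the start, no node is frozen)
\For{$i\gets 0$ to $T$}
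  \State Each node $v$ that is not frozen sets $s_v\gets i$.
  \State Each node $v$ sends $s_v$ to its hyperedges.
  \State Each hyperedge $e$ sends the \emph{report} $\lfloor w_i(e,v)/\delta\rfloor$ to each $v\in e$.
  \State Each node whose reports in this step sum to at least $n$ becomes \emph{frozen}.
\EndFor
\Statex $\blacktriangleright$ \textsc{Part II}: Select nodes
\State Each node $v$ draws $x_v\in[0,1]$ uniformly and independently, and is \emph{marked} if $x_v\leq p_{s_v}$.
\State Each marked node $v$ sends its \emph{arrival time} $a_v=\min\{i: x_v\leq p_i\}$ to its hyperedges.
\State Each hyperedge $e$ \emph{approves} its $t_e$ earliest marked nodes, or all of them if there are fewer. Ties are broken by identity.
\State Each marked node that is approved by all its hyperedges joins $\I$ and tells them so.
\Statex $\blacktriangleright$ \textsc{Part III}: Remove decided nodes
\State Each hyperedge $e$ subtracts from $t_e$ the number of its nodes that have just joined.
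\State Each hyperedge $e$ with $t_e=0$ \emph{excludes} those of its nodes that have not joined.
\State Each node that has joined or has been excluded leaves all its hyperedges.
\end{algorithmic}
\end{small}
\hrule
\caption{\textbf{Pseudocode for computing an MIS or a GMIS.}}\label{fig-alg}
\end{figure}

\subsection{The Analysis}

We first record what stays true from one iteration to the next.

\begin{fact}\label{fact-inv}
Initially and after every iteration, the following hold.
\begin{enumerate}
\item[(a)] $\I$ is a generalized independent set of the input, and no excluded node can be added to it.
\item[(b)] Every nonempty hyperedge $e$ has $t_e\geq1$ and satisfies~\eqref{eq-k}.
\item[(c)] The hypergraph is linear. Every node $v$ lies in fewer than $n$ hyperedges, and $\sum_{e\ni v}(|e|-1)<n$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) A hyperedge approves no more nodes than its remaining threshold, and it excludes nodes only when this threshold is used up. (b) A hyperedge whose threshold reaches zero becomes empty. A node that joins lowers both $t_e$ and $|e|$ by one, and an excluded node lowers only $|e|$, so each alternative in~\eqref{eq-k} is preserved. (c) In the input, the sets $e\setminus\{v\}$ with $e\ni v$ are nonempty and pairwise disjoint. Afterwards, hyperedges only shrink.
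\end{proof}

Now fix the state at the start of an iteration. Part I is deterministic, so the only randomness is in the values $x_u$. From here on, $s_v$ denotes the final deadline of $v$. Let $M_i$ be the set of marked nodes with arrival time at most $i$. Each node $u$ belongs to $M_i$ independently with probability $p_{\min\{i,s_u\}}$, which is the probability used for $u$ in step $i$ of Part I. Hence
\[
w_i(e,v)=\PP\bigl(|M_i\cap(e\setminus\{v\})|\geq t_e\bigr).
\]
For $v\in e$, we say that $e$ \emph{blocks} $v$ if $|M_{s_v}\cap(e\setminus\{v\})|\geq t_e$. This event has probability $w_{s_v}(e,v)$, and it depends only on the values $x_u$ with $u\in e\setminus\{v\}$.

\begin{fact}\label{fact-block}
If $v\in e$ is marked and $e$ does not block $v$, then $e$ approves $v$.
\end{fact}

\begin{proof}
Otherwise $t_e$ other marked nodes of $e$ have arrival time at most $a_v\leq s_v$, so $e$ blocks $v$.
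\end{proof}

Call a hyperedge \emph{low} if $t_e<k$, and \emph{high} otherwise. The first lemma bounds the load of a node at its deadline from both sides.

\begin{lemma}\label{lemma-load}
For every node $v$,
\begin{equation}\label{eq-upper}
\sum_{e\ni v}\PP(e\text{ blocks }v)\leq6\varepsilon=\frac{1}{2k}.
\end{equation}
If $s_v<T$, then also
\begin{equation}\label{eq-lower}
\sum_{\text{low }e\ni v}\PP(e\text{ blocks }v)\geq\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Let $i=s_v$, so that $\PP(e\text{ blocks }v)=w_i(e,v)$. If $e$ is high, then $|e\setminus\{v\}|\leq t_e$ and $2^{-k}<\delta$ by~\eqref{eq-k}. Every node is marked with probability at most $1/2$, so
\begin{equation}\label{eq-high}
w_i(e,v)\leq2^{-t_e}\leq2^{-k}<\delta\qquad\text{for every high }e\ni v.
\end{equation}
Thus high hyperedges report zero. If $i<T$, then $v$ froze in step $i$, so the weights of its low hyperedges sum to at least $n\delta=\varepsilon$. This proves~\eqref{eq-lower}.

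We turn to~\eqref{eq-upper}. If $i=0$, then $t_e\geq1$ and the union bound give $w_0(e,v)\leq(|e|-1)\delta$. By Fact~\ref{fact-inv}(c), these weights sum to at most $n\delta=\varepsilon$.

Let $i\geq1$, and let $e\ni v$ be low. Conditioned on $M_i$, the nodes of $M_i$ belong to $M_{i-1}$ independently, each with probability at least $(1+1/k)^{-1}$. If $M_i$ contains at least $t_e$ nodes of $e\setminus\{v\}$, fix $t_e$ of them. They all belong to $M_{i-1}$ with conditional probability at least $(1+1/k)^{-k}\geq1/3$. Hence $w_i(e,v)\leq3w_{i-1}(e,v)$. Together with~\eqref{eq-high}, this shows that every $e\ni v$, low or high, satisfies
\[
w_i(e,v)\leq3\delta\bigl(\lfloor w_{i-1}(e,v)/\delta\rfloor+1\bigr).
\]
Node $v$ did not freeze in step $i-1$, so its reports in that step sum to less than $n$. It also lies in fewer than $n$ hyperedges. Therefore $\sum_{e\ni v}w_i(e,v)\leq3\delta\cdot2n=6\varepsilon$.
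\end{proof}

The second lemma turns these two bounds into progress.

\begin{lemma}\label{lemma-decide}
Every node $v$ decides in this iteration with probability at least $\varepsilon/2$.
\end{lemma}

\begin{proof}
If $s_v=T$, then $v$ is marked with probability $1/2$. Independently of this, no hyperedge blocks $v$ with probability at least $1/2$, by~\eqref{eq-upper}. By Fact~\ref{fact-block}, $v$ joins $\I$ with probability at least $1/4$.

Now assume $s_v<T$. For a low hyperedge $e\ni v$, let $A_e$ be the set of nodes that $e$ approves, and consider the event
\[
G_e:\qquad\text{$e$ blocks $v$, and no hyperedge $f\neq e$ blocks a node of $A_e\cup\{v\}$.}
\]
If $G_e$ occurs, then $e$ has at least $t_e$ marked nodes, so $|A_e|=t_e$. By Fact~\ref{fact-block}, each node of $A_e$ is also approved by all its other hyperedges, and so it joins $\I$. The threshold of $e$ then drops to zero, and all nodes of $e$ decide, including $v$. Moreover, $G_e$ implies that $e$ is the only hyperedge that blocks $v$, so the events $G_e$ are pairwise disjoint.

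To bound $\PP(G_e)$, condition on any values $(x_u)_{u\in e}$ for which $e$ blocks $v$. They determine the set $A_e\cup\{v\}$, which has at most $t_e+1\leq k$ nodes. Let $u$ be one of these nodes, and let $f\neq e$ contain $u$. Whether $f$ blocks $u$ depends only on the values drawn in $f\setminus\{u\}$, and this set is disjoint from $e$ \emph{because the hypergraph is linear}. So the conditioning does not change the probability that $f$ blocks $u$. By~\eqref{eq-upper} and the union bound, $G_e$ fails with conditional probability at most $k\cdot\frac{1}{2k}=\frac12$. Using~\eqref{eq-lower}, we conclude that
\[
\PP(v\text{ decides})\geq\sum_{\text{low }e\ni v}\PP(G_e)\geq\frac12\sum_{\text{low }e\ni v}\PP(e\text{ blocks }v)\geq\frac{\varepsilon}{2}.\qedhere
\]
\end{proof}

Both results now follow by repeating the iteration.

\begin{theorem}\label{thm-mis}
In the CONGEST model, an MIS of an $n$-node linear hypergraph of any dimension can be computed in $O(\log^4 n)$ time, w.h.p.
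\end{theorem}

\begin{theorem}\label{thm-gmis}
In the CONGEST model, a GMIS of an $n$-node linear hypergraph whose thresholds are all smaller than a known integer $k\geq2$ can be computed in $O(k^2\log^2 n)$ time, w.h.p. In particular, $O(\log^2 n)$ time suffices for linear hypergraphs whose dimension is at most a fixed constant.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm-mis} and~\ref{thm-gmis}]
For Theorem~\ref{thm-mis}, set $t_e=|e|-1$ and let $k$ be the least positive integer with $2^k>12kn$, so that $k=O(\log n)$. For Theorem~\ref{thm-gmis}, use the given $k$. Here we may assume $k\leq n$, since all thresholds are smaller than $n$, and for dimension at most $d$ we may take $k=d$. In both cases~\eqref{eq-k} holds and $T=O(k\log n)$.

Run $R=\lceil24k(c+1)\ln n\rceil$ iterations. Lemma~\ref{lemma-decide} holds whatever happened in earlier iterations. So the probability that some node remains undecided is at most
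\[
n\Bigl(1-\frac{1}{24k}\Bigr)^{R}\leq n^{-c}.
\]
If all nodes have decided, then $\I$ is a GMIS of the input by Fact~\ref{fact-inv}(a).

Every message consists of a constant number of flags, identities, and integers bounded by $\max\{T,12kn\}$, so it has $O(\log n)$ bits. Each step of Part I takes two time slots, and Parts II and III take a constant number. The total time is $O(RT)=O(k^2\log^2 n)$.
\end{proof}

\section{Summary and Discussion}

We have given one algorithm and one analysis for both CONGEST theorems of Kuhn and Zheng. The algorithm also runs in the vertex-centric model of~\cite{knpr}, in which nodes that share a hyperedge communicate directly and know the members of their hyperedges. Indeed, each node sends the same message to all its hyperedges, and hyperedges act deterministically, so every member of a hyperedge can simulate it.

Kuhn and Zheng asked for an efficient CONGEST algorithm for GMIS in linear hypergraphs of super-constant dimension. Theorem~\ref{thm-gmis} provides one when the thresholds are poly-logarithmic. It does not settle the question for arbitrary thresholds, because the argument loses a factor of $k$ twice: in the step size $1+1/k$, and in the union bound over the nodes that fill a hyperedge. The proof also does not extend as it stands to non-linear hypergraphs. There, conditioning on the marks in one hyperedge can make an overlapping hyperedge much more likely to block a common node.

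\end{document}
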